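# Optimal spectrum-free error bounds for the Rayleigh-Ritz method on random subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x$ be an eigenvector for a simple eigenvalue, extremal or interior, of a real symmetric matrix. We study the error of the best Ritz vector when the subspace is uniformly distributed over all subspaces with a given dimension and a given angle to $x$. The loss relative to the best approximation from the subspace has moments of order $0<r<1$ that are bounded in terms of $r$ and the subspace dimension only. We determine the optimal constants. Tail bounds that do not involve the spectrum follow for Ritz vectors and, in a weaker form, for harmonic Ritz vectors.

**Key words.** symmetric matrices, Rayleigh-Ritz, interior eigenvalues, random subspaces, error bounds

**AMS subject classification.** 65F15, 60D05, 30E20

## 1 Introduction

A subspace $\mathcal V$ that is close to an eigenvector $x$ of a symmetric matrix $A$ need not have a Ritz vector that is equally close to $x$. For the smallest eigenvalue, Sleijpen, van den Eshof, and Smit [9] found the maximum of the error over all subspaces that make a given, sufficiently small, angle with $x$. This maximum grows with the ratio of the spread of the spectrum to the gap. For interior eigenvalues, they argue that the angle and the spectrum do not suffice for a useful bound.

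In this note we take the average over the same set of subspaces. It turns out that the average has a bound in which the spectrum does not appear, and that the optimal bound is the same for interior and extremal eigenvalues.

Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $\lambda$ be any simple eigenvalue, with unit eigenvector $x$. Throughout,
$$2\le k\le n-1,\qquad 0<\epsilon<1,\qquad \tau\equiv\sqrt{\epsilon/(1-\epsilon)} .$$
The $k$ dimensional subspaces with $\sin^2\angle(\mathcal V,x)=\epsilon$ are the spaces
$$\mathcal V=\operatorname{span}(x+\tau q_1,\,q_2,\dots,q_k),\qquad q_1,\dots,q_k\ \text{orthonormal in } x^\perp. \tag{1}$$
We give $(q_1,\dots,q_k)$ the uniform distribution and write $\mathbb P$ and $\mathbb E$ for probability and expectation. This yields the only distribution on these subspaces that is invariant under the orthogonal maps fixing $x$.

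The Ritz pairs $(\theta_i,u_i)$ satisfy $Au_i-\theta_iu_i\perp\mathcal V$, where $u_1,\dots,u_k$ is an orthogonal basis of $\mathcal V$ and $\theta_1\le\dots\le\theta_k$. We define the *loss* $\rho(u)\in[0,\infty]$ of a nonzero $u\in\mathcal V$ by
$$\tan^2\angle(u,x)=\bigl(1+\rho(u)^2\bigr)\tan^2\angle(\mathcal V,x).$$
Let $(\theta_{\mathcal V},u_{\mathcal V})$ be a Ritz pair with the smallest loss. Put $\rho_i\equiv\rho(u_i)$, $\rho_{\mathcal V}\equiv\rho(u_{\mathcal V})$, and $\delta_{\mathcal V}\equiv\sin^2\angle(u_{\mathcal V},x)$.

Theorem 3.1 states that, for $0<r<1$,
$$\mathbb E\,\rho_{\mathcal V}^{\,r}\le c_{k,r}\equiv\frac{\Gamma(\frac{1-r}2)\,\Gamma(\frac{k-1+r}2)}{\Gamma(\frac12)\,\Gamma(\frac{k-1}2)} . \tag{2}$$
For example, $(\mathbb E\,\rho_{\mathcal V}^{1/2})^2\le3\sqrt{k-1}$. No smaller constant holds for all $A$ and $\epsilon$, whatever the value of $n$ and the position of $\lambda$ in the spectrum. The bound comes from an inequality for all $k$ Ritz vectors together, which is optimal at each fixed $\epsilon$. When $n=k+1$, that inequality is an identity on an explicit set of spectra with nonempty interior. We also obtain
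$$\mathbb P(\rho_{\mathcal V}\ge t)\le\frac{2\sqrt{3(k-1)}}{t},\qquad \mathbb E\,\delta_{\mathcal V}\le\epsilon+(1-\epsilon)\sqrt{3(k-1)\epsilon}. \tag{3}$$
These results are proved in Section 3, where we also consider the selection of $u_{\mathcal V}$. Section 4 treats harmonic Ritz vectors.

The closest earlier probabilistic result that we know is due to Shao [8], who replaces the Galerkin condition by a Petrov-Galerkin condition with a random test space. That result covers any fixed subspace sufficiently close to $x$, and also nonsymmetric problems. Its constant contains the ratio of spread to gap. We keep the standard method and need neither a gap nor a small angle, but the randomness is in $\mathcal V$. In particular, we make no claim about Krylov subspaces, which are not uniformly distributed.

## 2 Known bounds and a secular equation

For $\lambda=\lambda_1$, the classical estimate is
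$$\sin^2\angle(u_1,x)\le\Bigl(1+\frac{\lambda_n-\lambda_2}{\lambda_2-\lambda_1}\Bigr)\epsilon ; \tag{4}$$
see Theorem 2.1 in [9]. By Theorem 3.1 in [9], if $\epsilon<\frac{\lambda_2-\lambda_1}{\lambda_n-\lambda_1}$, then the optimal bound for $\delta_{\mathcal V}$ is
$$\tfrac12(1+\epsilon)-\tfrac12\sqrt{(1-\epsilon)^2-\kappa\epsilon}=\bigl(1+\tfrac\kappa4\bigr)\epsilon+\mathcal O(\epsilon^2),\qquad\kappa\equiv\frac{(\lambda_n-\lambda_2)^2}{(\lambda_n-\lambda_1)(\lambda_2-\lambda_1)}. \tag{5}$$

For interior eigenvalues, the bounds in [7, 4, 3, 5] require a separation from unwanted Ritz values. Some such requirement is unavoidable for an individual subspace. Take $A=\operatorname{diag}(-1,0,1)$, $x=e_2$, and $q_{1,2}=(e_1\pm e_3)/\sqrt2$, as in Example 1 of [8]. Then $\delta_{\mathcal V}=\frac12(1+\epsilon)$ for every $\epsilon$.

We now fix coordinates. Let $x_{\mathcal V}$ be the normalized projection of $x$ on $\mathcal V$. If $u=x+\tau(q_1+q)$ with $q\in\operatorname{span}(q_2,\dots,q_k)$, then $\rho(u)=\|q\|$ and $\tan\angle(u,x_{\mathcal V})=\sqrt\epsilon\,\rho(u)$. Hence
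$$w_i\equiv\cos^2\angle(u_i,x_{\mathcal V})=\frac1{1+\epsilon\rho_i^2},\qquad\sum_{i=1}^kw_i=1,\qquad\delta_{\mathcal V}=\epsilon+(1-\epsilon)\frac{\epsilon\rho_{\mathcal V}^2}{1+\epsilon\rho_{\mathcal V}^2}. \tag{6}$$
Terms with $w_i=0$ are omitted from weighted sums.

Put $\mathcal Z\equiv\operatorname{span}(q_1,\dots,q_k)$. Let the columns of $Q$ be an orthonormal basis of $\mathcal Z$, chosen as a function of $\mathcal Z$, and define
$$M\equiv Q^T(A-\lambda I)Q,\qquad z\equiv Q^Tq_1 .$$
Given $\mathcal Z$, the vector $z$ is uniform on the unit sphere of $\mathbb R^k$. We write $\mathbb E_z$ for the expectation over $z$ alone. All our upper bounds hold for each fixed $\mathcal Z$ with $M$ nonsingular. Almost every $\mathcal Z$ has this property, because $\det X^T(A-\lambda I)X$ is a nonzero polynomial in $X\in(x^\perp)^k$.

We identify $\alpha x+Qy$ with $(\alpha,y)$. Then $\mathcal V$ is the hyperplane $z^Ty=\tau\alpha$, and $A-\lambda I$ compresses to $\operatorname{diag}(0,M)$. For use in Section 4, we allow a second matrix $\operatorname{diag}(1,N)$, with $N$ symmetric positive definite. A Ritz pair $(\theta,(\alpha,y))$ of this pencil satisfies
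$$\bigl(-\theta\alpha,\,(M-\theta N)y\bigr)\perp\mathcal V,\qquad 0\ne(\alpha,y)\in\mathcal V .$$
The standard method has $N=I$, and its Ritz values are the numbers $\lambda+\theta$.

Let $\mu_1,\dots,\mu_k$ be the eigenvalues of the pencil $(M,N)$. For $\theta\notin\{\mu_1,\dots,\mu_k\}$, put
$$C(\theta)\equiv\tau^{-2}\theta\,(M-\theta N)^{-1}-I,\qquad h(\theta)\equiv z^TC(\theta)z .$$
The next lemma is a form of the secular equation for a linearly constrained eigenproblem [2].

**Lemma 2.1.** *Let $M$ be nonsingular. Each real zero $\theta$ of $h$ is a simple Ritz value, with Ritz vector $u=(1,y)$, where $y=\tau^{-1}\theta(M-\theta N)^{-1}z$. Moreover,*
$$\rho(u)=\|C(\theta)z\|,\qquad\omega\equiv\frac1{1+y^TNy}=\frac1{\theta h'(\theta)} . \tag{7}$$
*For almost every $z$, all other Ritz vectors are orthogonal to $x$, and their Ritz values are among the $\mu_i$.*

*Proof.* The hyperplane has normal $(-\tau,z)$, so the Ritz condition reads
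$$(M-\theta N)y=\tau^{-1}\theta\alpha z .$$
If $\theta$ is not one of the $\mu_i$, then $\alpha\ne0$, and we take $\alpha=1$. This gives $y=\tau(z+C(\theta)z)$. The constraint $z^Ty=\tau$ becomes $h(\theta)=0$, and then $\rho(u)=\|C(\theta)z\|$. With $R\equiv(M-\theta N)^{-1}$, we have at such a zero
$$\theta h'(\theta)=\tau^{-2}\bigl(\theta\,z^TRz+\theta^2z^TRNRz\bigr)=1+y^TNy .$$
If $\theta=\mu_i$ and $\alpha\neq0$, then $z\perp\ker(M-\mu_iN)$, because $\mu_i\ne0$. This happens only for a null set of $z$. $\square$

For $N=I$, the weight $\omega$ of $u_i$ is $\cos^2\angle(u_i,x)=(1-\epsilon)w_i$.

## 3 Sharp bounds for the average error

We call a nonsingular symmetric matrix $M$ *$\epsilon$-separated* if, for its eigenvalues $\mu_1,\dots,\mu_k$, the $k$ open intervals with end points $\epsilon\mu_i$ and $\mu_i$ are pairwise disjoint. Equivalently, any two eigenvalues of the same sign differ by a factor of at least $1/\epsilon$.

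If $n=k+1$, the $\mu_i$ are the nonzero numbers $\lambda_i-\lambda$. For $n=3$ and $\lambda=\lambda_2$, the condition therefore always holds. For $n=3$ and $\lambda=\lambda_1$, it reads $\epsilon\ge\frac{\lambda_2-\lambda_1}{\lambda_3-\lambda_1}$, which is exactly the range where (5) does not apply.

For $k=2$ we can bound the whole distribution of the error.

**Lemma 3.1.** *Let $k=2$, and let $\zeta$ be a standard Cauchy variable. Then $\delta_{\mathcal V}$ is stochastically at most*
$$\frac{1+\epsilon}2\Bigl(1-\frac{1-\epsilon}{\sqrt{(1+\epsilon)^2+4\epsilon\zeta^2}}\Bigr),$$
*and $\mathbb E\,\delta_{\mathcal V}\le\frac2\pi(1+\epsilon)\arctan\sqrt\epsilon$. If $n=3$ and $M$ is $\epsilon$-separated, both statements hold with equality.*

*Proof.* Write $M=\operatorname{diag}(\alpha+\beta,\alpha-\beta)$ and $z=(\cos\frac\chi2,\sin\frac\chi2)^T$. By symmetry we may take $\chi$ uniform on $(0,\pi)$. In the basis $x_{\mathcal V},\pm q_2$, the projection of $A-\lambda I$ is
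$$\begin{bmatrix}\epsilon(\alpha+\beta\cos\chi)&\sqrt\epsilon\,\beta\sin\chi\\ \sqrt\epsilon\,\beta\sin\chi&\alpha-\beta\cos\chi\end{bmatrix}.$$
Let $\psi\equiv\angle(u_{\mathcal V},x_{\mathcal V})\le\pi/4$. If $\beta=0$, then $\psi=0$. Otherwise
$$\cot2\psi=\frac{1+\epsilon}{2\sqrt\epsilon}\,X,\qquad X\equiv\frac{|\cos\chi-a|}{\sin\chi},\qquad a\equiv\frac{(1-\epsilon)\alpha}{(1+\epsilon)\beta}.$$
For $0<\gamma<\pi/2$, the event $X<\tan\gamma$ is
$$\cos(\chi+\gamma)<a\cos\gamma<\cos(\chi-\gamma).$$
It is empty if $|a\cos\gamma|\ge1$. Otherwise it is contained in the interval $|\chi-\chi_0|<\gamma$, where $\chi_0\equiv\arccos(a\cos\gamma)$. If $|a|\le1$, then $\gamma\le\chi_0\le\pi-\gamma$, and the event equals this interval.

So $\mathbb P(X<\tan\gamma)\le2\gamma/\pi$. That is, $1/X$ is stochastically at most $|\zeta|$, with equality if $|a|\le1$. The condition $|a|\le1$ is equivalent to $(\mu_1-\epsilon\mu_2)(\mu_2-\epsilon\mu_1)\le0$, which is $\epsilon$-separation.

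The first claim now follows from $\delta_{\mathcal V}=\frac12(1+\epsilon)-\frac12(1-\epsilon)\cos2\psi$. For the second, the substitution $\zeta=\tan\gamma$ gives
$$\mathbb E\,\frac{1-\epsilon}{\sqrt{(1+\epsilon)^2+4\epsilon\zeta^2}}=\frac2\pi\arcsin\frac{1-\epsilon}{1+\epsilon}=1-\frac4\pi\arctan\sqrt\epsilon.\qquad\square$$

The limit $\epsilon\to0$ of this invariance is known in statistics. As we show below, $1/(1+\rho_{\mathcal V}^2)$ tends to $(z^TM^{-1}z)^2/\|M^{-1}z\|^2$. Up to an independent radial factor, this is the singular Wald statistic of Drton and Xiao [1]. Their Theorem 3.4, which builds on a result of Glonek, shows that its law is the same for all indefinite $2\times2$ matrices.

For the maximum, the reduction from $k$ dimensions to two in [9] uses a plane that depends on the Ritz vectors. Such a choice need not preserve the uniform distribution. Instead, we let $z$ run through a fixed great circle and change variables from the position on the circle to the Ritz value, as in the formulas of Crofton and Kac-Rice.

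The resulting integral is evaluated with a Pick function, that is, an analytic map $\Phi$ of the open upper half plane into itself. This step is in the spirit of Boole's identity and of [6]. We use the following facts (Section 3.4 in [10]). There are $a\in\mathbb R$, $b\ge0$, and a positive measure $\nu$ with $\int(1+t^2)^{-1}d\nu<\infty$ such that
$$\Phi(\theta)=a+b\theta+\int_{\mathbb R}\Bigl(\frac1{t-\theta}-\frac t{1+t^2}\Bigr)d\nu(t). \tag{8}$$
On an open interval to which $\Phi$ extends continuously, $d\nu=\pi^{-1}\operatorname{Im}\Phi(t)\,dt$. For every real $t$, $\nu(\{t\})=\lim_{\eta\downarrow0}-i\eta\,\Phi(t+i\eta)$.

For $v>0$, put $F_v(t)\equiv t^2/(t^2+v^2)$.

**Lemma 3.2.** *Let $M$ be nonsingular and $N$ positive definite, and let $P\in\mathbb R^{k\times2}$ have orthonormal columns. Put*
$$z_\phi\equiv P\begin{bmatrix}\cos\phi\\ \sin\phi\end{bmatrix},\qquad\dot z_\phi\equiv P\begin{bmatrix}-\sin\phi\\ \cos\phi\end{bmatrix},\qquad s\equiv\sqrt{\det(I+\tau^{-2}P^TN^{-1}P)}>1 .$$
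*Then, for all $v>0$,*
$$\frac1\pi\int_0^\pi\sum_\theta\omega\,F_v\bigl(\dot z_\phi^TC(\theta)z_\phi\bigr)\,d\phi\le\frac1{1+v}-\frac1{s+v}. \tag{9}$$
*The sum is over the real zeros of $z_\phi^TC(\theta)z_\phi$, and $\omega$ is given by (7).*

*If $P^TC(\theta)P$ is positive definite for no real $\theta$, then equality holds for all $v$. Otherwise the inequality is strict for all $v$ in some open interval.*

*Proof.* Put $D(\theta)\equiv P^TC(\theta)P$ and $d(\theta)\equiv\det D(\theta)$. Then $D(0)=-I$ and $D(\infty)=-(I+\tau^{-2}P^TN^{-1}P)$. So $d$ is a rational function with $d(0)=1$ and $d(\infty)=s^2$. In particular, it is not constant.

We first rewrite the left-hand side $J$ of (9). Let $H(\theta,\phi)\equiv z_\phi^TC(\theta)z_\phi$, with $\phi$ taken modulo $\pi$. Where $H=0$, the quadratic form $C(\theta)$ on the range of $P$ has a zero diagonal entry in the basis $z_\phi,\dot z_\phi$. Together with (7), this gives
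$$d(\theta)=-\bigl(\dot z_\phi^TC(\theta)z_\phi\bigr)^2,\qquad|\partial_\phi H|=2\sqrt{-d(\theta)},\qquad|\partial_\theta H|=\frac1{\omega|\theta|}.$$
Points with $d=0$ do not contribute to $J$, since $F_v(0)=0$. On the rest of the curve $H=0$, both $\theta$ and $\phi$ are local coordinates, and
$$\omega\,|d\phi|=\frac{|d\theta|}{2|\theta|\sqrt{-d(\theta)}} .$$
Each $\theta$ with $d(\theta)<0$ occurs for exactly two values of $\phi$. Therefore
$$J=\frac1\pi\int_{\{d<0\}}\frac{\sqrt{-d(t)}}{v^2-d(t)}\,\frac{dt}{|t|}. \tag{10}$$

Next we construct a square root of $d$ on the upper half plane. Let $\operatorname{Im}\theta>0$ and $R\equiv(M-\theta N)^{-1}$. The matrix $K\equiv D(\theta)/\theta$ satisfies
$$\frac{K-K^*}{2i}=\operatorname{Im}\theta\,\bigl(\tau^{-2}P^TR^*NRP+|\theta|^{-2}I\bigr),$$
which is positive definite. So both eigenvalues of $K$ have their argument in $(0,\pi)$, and $\det K\notin[0,\infty)$. The square root $g(\theta)$ of $\det K$ with positive imaginary part is therefore a Pick function.

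Put $S(\theta)\equiv\theta g(\theta)$, so that $S^2=d$. The argument of $g$ is the mean of the arguments of the eigenvalues of $K$. Hence $S=d_1\sqrt{d_2/d_1}$, where $d_1,d_2$ are the eigenvalues of $D(\theta)$ and the root is the principal one. This gives a sign rule: if $D(\theta)$ tends to a real positive (negative) definite matrix, then $S$ tends to the positive (negative) square root of its determinant. In particular, $S(i\eta)\to-1$ as $\eta\downarrow0$, and $S(i\eta)\to-s$ as $\eta\to\infty$.

Since $-v/\theta$ is a Pick function, so is
$$\Phi(\theta)\equiv\frac{-1}{g(\theta)-v/\theta}=\frac\theta{v-S(\theta)} .$$
Its representation (8) gives
$$b+\int\frac{d\nu(t)}{t^2+\eta^2}=\frac{\operatorname{Im}\Phi(i\eta)}\eta=\operatorname{Re}\frac1{v-S(i\eta)} .$$
Letting $\eta\to\infty$ yields $b=1/(s+v)$. Letting $\eta\downarrow0$ then yields $\nu(\{0\})=0$ and
$$\int\frac{d\nu(t)}{t^2}=\frac1{1+v}-\frac1{s+v}. \tag{11}$$

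Remove from $\mathbb R$ the finite set formed by $0$, the $\mu_i$, and the solutions of $d(t)\in\{0,v^2\}$. The function $\Phi$ extends continuously to the remainder. Where $d>0$, it is real. Where $d<0$, we have $g=i\sqrt{-d}/|t|$, so
$$\operatorname{Im}\Phi(t)=\frac{|t|\sqrt{-d(t)}}{v^2-d(t)} .$$
By (10), the integral in (11) equals $J$ plus the contributions $\nu(\{t\})/t^2$ of finitely many atoms. This proves (9), with equality exactly when $\nu$ has no atoms.

Suppose that $\nu$ has an atom at $t\ne0$. Then $S(t+i\eta)\to v$. So the rational function $d$ is regular at $t$, with $d(t)=v^2$, and $S$ is the principal root of $d$ on a half disc around $t$. At nearby real points other than the $\mu_i$, the matrix $D$ is definite and $S>0$. By the sign rule, $D$ is positive definite there.

Conversely, if $D$ is positive definite at one real point, it is so on an open interval. For $t$ in this interval and $v=\sqrt{d(t)}$, the function $\Phi$ has a pole at $t$, so $\nu$ has an atom. These values of $v$ contain an open interval, because $d$ is not constant. $\square$

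We now average over the circles. Let $P$ be uniformly distributed. For each $\phi$, the vector $z_\phi$ is uniform on the sphere and, given $z_\phi$, the vector $\dot z_\phi$ is uniform on the unit sphere of $z_\phi^\perp$. At a zero $\theta$, the vector $C(\theta)z_\phi$ lies in $z_\phi^\perp$, and its length is the loss $\rho$ of the corresponding Ritz vector.

Let $\xi$ be the first coordinate of a uniform unit vector in $\mathbb R^{k-1}$, and define the increasing function $f_v(\rho)\equiv\mathbb E\,F_v(\rho\xi)$. Then (9) gives
$$\mathbb E_z\sum_\theta\omega\,f_v(\rho)\le\frac1{1+v}-\mathbb E_P\frac1{s+v}. \tag{12}$$
For $N=I$ we have $s=1/\epsilon$ and $\omega=(1-\epsilon)w_i$, so
$$\mathbb E_z\sum_{i}w_if_v(\rho_i)\le\frac1{(1+v)(1+\epsilon v)}. \tag{13}$$

In this case the eigenvalues of $C(\theta)$ are $(\theta-\epsilon\mu_i)/(\epsilon(\mu_i-\theta))$. The $i$th is positive precisely when $\theta$ lies strictly between $\epsilon\mu_i$ and $\mu_i$. If $M$ is $\epsilon$-separated, then $C(\theta)$ never has two positive eigenvalues, and (13) is an equality. If $M$ is not $\epsilon$-separated, then there is a $\theta$ such that $P^TC(\theta)P$ is positive definite for a nonempty open set of $P$.

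To describe the extremal situation, put
$$\rho_0\equiv\frac{\sqrt{1-z_1^2}}{|z_1|}.$$
Since $z_1^2$ has the Beta$(\frac12,\frac{k-1}2)$ distribution, $\mathbb E\,\rho_0^r=c_{k,r}$ for $0<r<1$.

**Theorem 3.1.** *Let $\lambda$ be a simple eigenvalue of the real symmetric matrix $A$, and let $\mathcal V$ be distributed as in (1), with $2\le k\le n-1$ and $0<\epsilon<1$. For $0<r<1$,*
$$\mathbb E\,\rho_{\mathcal V}^{\,r}\ \le\ \mathbb E\sum_iw_i\rho_i^{\,r}\ \le\ c_{k,r}\,\frac{1-\epsilon^{1-r}}{1-\epsilon}\ <\ c_{k,r}. \tag{14}$$
*If $n=k+1$, the second inequality is an equality if and only if $M$ is $\epsilon$-separated.*

*Furthermore, fix any $n>k$ and any position of $\lambda$ in the ordered spectrum. For each $\epsilon$, the supremum over $A$ of the second member of (14) equals the third. The supremum of $\mathbb E\,\rho_{\mathcal V}^{\,r}$ over $A$ and $\epsilon$ equals $c_{k,r}$.*

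*Proof.* The first inequality follows from $\sum w_i=1$, and the last from $\epsilon^{1-r}>\epsilon$. For the second we use
$$\int_0^\infty F_v(t)\,v^{r-1}dv=\frac{\pi|t|^r}{2\sin(\pi r/2)},\qquad\int_0^\infty\frac{v^{r-1}\,dv}{(1+v)(1+\epsilon v)}=\frac\pi{\sin\pi r}\,\frac{1-\epsilon^{1-r}}{1-\epsilon}.$$
Integrating (13) against $v^{r-1}dv$ gives
$$\mathbb E_z\sum_iw_i\rho_i^r\le\frac1{\cos(\pi r/2)\,\mathbb E|\xi|^r}\;\frac{1-\epsilon^{1-r}}{1-\epsilon}. \tag{15}$$
The first factor on the right equals $c_{k,r}$, because
$$\mathbb E|\xi|^r=\frac{\Gamma(\frac{1+r}2)\,\Gamma(\frac{k-1}2)}{\sqrt\pi\,\Gamma(\frac{k-1+r}2)},\qquad\frac\pi{\cos(\pi r/2)}=\Gamma\bigl(\tfrac{1+r}2\bigr)\Gamma\bigl(\tfrac{1-r}2\bigr).$$
If $M$ is $\epsilon$-separated, then (15) is an equality. If it is not, then for an open set of $P$ the inequality (9) is strict on an interval of $v$, so (15) is strict. Averaging over $\mathcal Z$ proves (14) and the statement for $n=k+1$.

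For optimality, fix an orthonormal basis $x_1,\dots,x_{n-1}$ of $x^\perp$ and put
$$A_\eta\equiv\lambda I+\sum_{i=1}^{n-1}\pm\eta^i\,x_ix_i^T,\qquad\eta>0 .$$
The signs can be chosen to give $\lambda$ any position in the spectrum. Now $M=\sum\pm\eta^ib_ib_i^T$ with $b_i\equiv Q^Tx_i$, and $b_1,\dots,b_k$ are linearly independent for almost every $\mathcal Z$.

The product of the $l$ largest $|\mu_i|$ is the norm of the $l$th exterior power of $M$. By the Cauchy-Binet formula, it is asymptotic to $\|b_1\wedge\dots\wedge b_l\|^2\eta^{l(l+1)/2}$ as $\eta\to0$. So the $l$th largest $|\mu_i|$ has exact order $\eta^l$. For almost every $\mathcal Z$, then, (15) is an equality for all small $\eta$. Fatou's lemma gives the first statement about suprema.

For the second statement, fix $A$, $\mathcal Z$, and $z$, with $M$ nonsingular and $z^TM^{-1}z\ne0$. With $\theta=\tau^2t$, the secular equation reads $t\,z^T(M-\tau^2tI)^{-1}z=1$. At $\tau=0$ it has the simple root $t=1/z^TM^{-1}z$. By the implicit function theorem and (7), there is a Ritz vector whose loss tends to
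$$\rho_*\equiv\Bigl\|\frac{M^{-1}z}{z^TM^{-1}z}-z\Bigr\|\qquad\text{as }\epsilon\to0 .$$
Its angle with $x$ tends to zero. By orthogonality, it is $u_{\mathcal V}$ for small $\epsilon$. The law of $(\mathcal Z,z)$ does not depend on $\epsilon$, so Fatou's lemma gives $\liminf_{\epsilon\to0}\mathbb E\,\rho_{\mathcal V}^r\ge\mathbb E\,\rho_*^r$.

Finally, take $A=A_\eta$. We compute $\mathbb E_z\rho_*^r$ in an eigenbasis of $M$, with $|\mu_1|$ smallest. As $\eta\to0$, we have $\mu_1/\mu_i\to0$ for $i>1$, so $\rho_*\to\rho_0$ whenever $z_1\ne0$. Fatou's lemma, applied in $z$ and then in $\mathcal Z$, gives $\liminf_{\eta\to0}\mathbb E\,\rho_*^r\ge c_{k,r}$. $\square$

Since $c_{k,r}\to\infty$ as $r\uparrow1$, no moment of order $r\ge1$ is bounded uniformly in $A$ and $\epsilon$. Inequality (13) does control the tail of the loss and the mean of $\delta_{\mathcal V}$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, both bounds in (3) hold, the first for all $t>0$.*

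*Proof.* Put $m\equiv k-1$ and $Y\equiv\rho^2\xi^2$. Then $\mathbb EY=\rho^2/m$ and $\mathbb EY^2\le3\rho^4/m^2$. For $v=t\sqrt{3/m}$, the Cauchy-Schwarz inequality gives
$$f_v(\rho)\ge\frac{(\mathbb EY)^2}{\mathbb E\,Y(Y+v^2)}\ge\frac{\rho^2}{3\rho^2+mv^2}=\frac13\,\frac{\rho^2}{\rho^2+t^2}. \tag{16}$$
By (13), $\mathbb E\,f_v(\rho_{\mathcal V})\le1/v$. Hence
$$\mathbb E\,\frac{\rho_{\mathcal V}^2}{\rho_{\mathcal V}^2+t^2}\le\frac{\sqrt{3m}}t .$$
Markov's inequality gives the first bound. The second follows from (6) with $t=\epsilon^{-1/2}$. $\square$

Both bounds have the right order. The variable $\rho_0$ is distributed as $\|g\|/|g_0|$, with independent standard normal $g\in\mathbb R^m$ and $g_0\in\mathbb R$. Hence
$$\mathbb P(\rho_0>t)\le\frac{\gamma_k}t,\qquad\gamma_k\equiv\sqrt{\tfrac2\pi}\;\mathbb E\|g\|\in\Bigl[\tfrac2\pi\sqrt m,\ \sqrt{\tfrac{2m}\pi}\Bigr], \tag{17}$$
and $t\,\mathbb P(\rho_0>t)\to\gamma_k$ as $t\to\infty$. The proof of Theorem 3.1 exhibits $\rho_0$ as a limit in distribution of $\rho_{\mathcal V}$. So the constant in the tail bound is within a factor $\sqrt3\,\pi$ of the best possible.

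For the mean, let $n=k+1$, let $M$ be $\epsilon$-separated, and suppose that $m\epsilon\le1$. With $v=(m\epsilon)^{-1/2}$, Jensen's inequality gives $f_v(\rho_i)\le1-w_i$. Equality in (13) then yields
$$\tfrac14\sqrt{m\epsilon}\le\mathbb E\sum_iw_i(1-w_i)\le2\,\mathbb E\bigl(1-\max_iw_i\bigr).$$
By (6), $\mathbb E\,\delta_{\mathcal V}\ge\epsilon+\frac18(1-\epsilon)\sqrt{m\epsilon}$.

For $\lambda=\lambda_1$, it is shown in [9] that $\theta_{\mathcal V}=\theta_1$ in the range where (5) applies. The next corollary is a counterpart for any simple eigenvalue.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, $\theta_{\mathcal V}$ is the unique Ritz value closest to $\lambda$ with probability at least $1-12\sqrt k\,\tan\angle(\mathcal V,x)$.*

*Proof.* Take $M$ diagonal, with $|\mu_1|$ smallest. By (3), $\mathbb E\,\delta_{\mathcal V}\le2\sqrt{k\epsilon}$, so $\mathbb P(\delta_{\mathcal V}\ge\frac15)\le10\sqrt k\,\tau$. We also have
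$$\mathbb P(|z_1|<t)\le\sqrt k\,t. \tag{18}$$
Indeed, for $k\ge3$ the density of $z_1$ is at most $\sqrt{k/(2\pi)}$. For $k=2$ and $t\le1$ the probability is $\frac2\pi\arcsin t\le t$.

It therefore suffices to treat the case $\delta_{\mathcal V}<\frac15$ and $|z_1|\ge2\tau$. Put $\theta\equiv\theta_{\mathcal V}-\lambda$. By Lemma 2.1, $u_{\mathcal V}=(1,y)$ with
$$y_i=\frac{\theta z_i}{\tau(\mu_i-\theta)},\qquad\|y\|<\tfrac12 .$$
The first coordinate gives $|\mu_1-\theta|>4|\theta|$. Hence $|\mu_i|>3|\theta|$ for all $i$.

Let $\lambda+\theta'$ be a Ritz value with $|\theta'|\le|\theta|$. Then $\theta'$ is not one of the $\mu_i$, so its Ritz vector is $(1,y')$, given by the same formula. This gives $|y_i'|\le2|y_i|$ and $\|y'\|<1$. The two Ritz vectors are therefore not orthogonal, and $\theta'=\theta$. $\square$

For the smallest eigenvalue, averaging replaces the spectral ratio in (4) by its square root. The first step of the proof follows Proposition 3.7 in [1].

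**Proposition 3.1.** *If $\lambda=\lambda_1$, then $\rho(u_1)$ is stochastically at most $\rho_0$, and*
$$\mathbb E\sin^2\angle(u_1,x)\le\Bigl(1+\sqrt{\frac{8(k-1)}\pi\,\frac{\lambda_n-\lambda_2}{\lambda_2-\lambda_1}}\,\Bigr)\epsilon .$$

*Proof.* Take $M$ diagonal, with $0<\mu_1\le\dots\le\mu_k$, and let $z_1\neq0$. The function $h$ has exactly one zero $\theta$ below $\mu_1$. It is positive, and $\theta_1=\lambda+\theta$. Put $a_i\equiv\tau^{-2}\theta/(\mu_i-\theta)$. Then $0<a_i\le a_1$ and $\sum a_iz_i^2=1$, so
$$1+\rho(u_1)^2=\sum a_i^2z_i^2\le a_1\le z_1^{-2}.$$
Thus $\rho(u_1)\le\rho_0$.

Put $L\equiv\sqrt{(\lambda_n-\lambda_2)/(\lambda_2-\lambda_1)}$. By (4), and by the last formula of (6) applied to $u_1$,
$$\sin^2\angle(u_1,x)\le\epsilon\bigl(1+\min(\rho_0^2,L^2)\bigr).$$
By (17), $\mathbb E\min(\rho_0^2,L^2)=\int_0^L2t\,\mathbb P(\rho_0>t)\,dt\le2\gamma_kL$. $\square$

The square root cannot be replaced by a smaller power. For $n=3$ and $k=2$, dominated convergence gives
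$$\lim_{\epsilon\to0}\frac{\mathbb E\,\delta_{\mathcal V}}\epsilon=\mathbb E_z\frac{\|M^{-1}z\|^2}{(z^TM^{-1}z)^2}=\frac{\mu_1+\mu_2}{2\sqrt{\mu_1\mu_2}}=\sqrt{1+\frac\kappa4}.$$
In this case the average constant is exactly the square root of the worst-case constant in (5).

## 4 Harmonic Ritz vectors and further questions

Let $\sigma$ be a real shift that is not an eigenvalue of $A$. The harmonic Ritz vectors are the Ritz vectors of the pencil $(A-\sigma I,(A-\sigma I)^2)$ with respect to $\mathcal V$. This definition admits infinite harmonic Ritz values. A priori bounds for these vectors are proposed as future work in [9], and deterministic bounds that depend on the spectrum are given in [11, 12]. Lemma 3.2 gives a bound that depends on neither the spectrum nor the shift.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, let $\tilde\rho$ be the smallest loss of a harmonic Ritz vector for the shift $\sigma$. For $t>0$, put $p\equiv2\sqrt{3(k-1)}/t$. Then*
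$$\mathbb P(\tilde\rho\ge t)\le3\,p^{1/3}. \tag{19}$$
*Moreover, with $\Lambda\equiv\max_{\lambda_i\ne\lambda}|\lambda_i-\sigma|/|\lambda-\sigma|$,*
$$\mathbb P(\tilde\rho\ge t)\le\bigl(1+\Lambda^2\tan^2\angle(\mathcal V,x)\bigr)\,p. \tag{20}$$

*Proof.* Put $T\equiv(A-\sigma I)/(\lambda-\sigma)$. The harmonic Ritz vectors are also the Ritz vectors of $(T-T^2,T^2)$. Since $Tx=x$, we are in the setting of Lemma 2.1 with
$$M=Q^T(T-T^2)Q,\qquad N=Q^TT^2Q,\qquad\|N\|\le\Lambda^2 .$$
The matrix $T-T^2$ is nonsingular on $x^\perp$, so $M$ is nonsingular for almost every $\mathcal Z$. We fix such a $\mathcal Z$.

In the inner product defined by $T^2$, the Ritz vectors can be taken orthogonal, and $\omega$ is the squared cosine of the angle with $x$. So the weights add up to the squared cosine of the angle between $\mathcal V$ and $x$ in that inner product:
$$W\equiv\sum_\theta\omega=\max_{z^Ty=\tau}\frac1{1+y^TNy}=\frac G{1+G},\qquad G\equiv\tau^{-2}z^TN^{-1}z .$$
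For positive definite $B$, the mean of $1/(z_\phi^TBz_\phi)$ over $\phi$ is $\det(P^TBP)^{-1/2}$. With $B=I+\tau^{-2}N^{-1}$, this shows that $\overline W\equiv\mathbb E_zW=\mathbb E_P(1-1/s)$.

The right-hand side of (12) equals $\mathbb E_P\frac{s-1}{(1+v)(s+v)}$, so it is at most $\overline W/v$. Take $v$ as in (16). Then $f_v(\rho)\ge\frac16$ for $\rho\ge t$, and we obtain
$$\mathbb E_z\bigl[W\,1_{\{\tilde\rho\ge t\}}\bigr]\le p\,\overline W. \tag{21}$$
Since $1/(1+\Lambda^2\tau^2)\le W\le1$, this proves (20).

For (19), let $0<\eta<1$ and $\overline G\equiv\mathbb E_zG$. The function $G/(1+G)$ is increasing and concave, and it vanishes at $0$. Therefore $W<\eta\overline W$ implies $G<\eta\overline G$. In an eigenbasis of $N$, the ratio $G/\overline G$ is a convex combination of the identically distributed variables $kz_i^2$. By convexity and (18),
$$\mathbb P(G<\eta\overline G)\le\mathbb E_z\Bigl(2-\frac G{\eta\overline G}\Bigr)_+\le\mathbb E_z\Bigl(2-\frac{kz_1^2}\eta\Bigr)_+\le\int_0^2\sqrt{\eta u}\,du\le2\sqrt\eta .$$
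Together with (21), this gives $\mathbb P(\tilde\rho\ge t)\le2\sqrt\eta+p/\eta$. If $p<1$, take $\eta=p^{2/3}$. If $p\ge1$, then (19) is trivial. $\square$

Thus the median loss of the best harmonic Ritz vector is $\mathcal O(\sqrt k)$, uniformly in the matrix, the angle, and the fixed shift. We do not know whether the exponent $1/3$ in (19) can be raised to $1$.

For standard Ritz vectors, $\rho_{\mathcal V}$ is stochastically at most $\rho_0$ if $\lambda$ is extremal, by Proposition 3.1. The same holds if $k=2$, by the proof of Lemma 3.1 and $2\tan\psi\le\tan2\psi$. For interior eigenvalues and $k\ge3$, we have proved the comparison of moments, and the comparison of tails only up to a constant. The full stochastic comparison would imply, in the limit $\epsilon\to0$, the inequality formulated as Conjecture 3.8 in [1].
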